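# Minimax rates for optimal kernel regression bounds under bounded noise: A closed-loop analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal deterministic uncertainty bounds for kernel regression hold for every bounded noise sequence, but their use in learning-based control also depends on how fast they shrink. This paper determines that rate for multi-output Matérn and squared-exponential kernels, along arbitrary closed-loop input sequences and without persistence of excitation. Under adversarial noise, we bound the number of steps at which the uncertainty exceeds $1+\eta$ times the size of the noise set. For random noise that reaches the boundary of this set, such as uniform noise, the deterministic bounds shrink as fast as any probabilistic confidence interval can. As a consequence, maximizing the upper bound is a minimax-optimal method for Bayesian optimization. Under uniform noise in dimension $d$, the minimax regret has exact order $T^{d/(\nu+d)}$ for the Matérn-$\nu$ kernel and $(\log T)^{d+1}/(\log\log T)^d$ for the squared-exponential kernel.

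## I. Introduction

Uncertainty bounds for kernel regression have two roles in learning-based control. They certify safety, and their width determines how much performance is lost while learning. For probabilistic bounds, the information gain controls the accumulated width along any trajectory, which leads to regret guarantees [4], [5]. For bounded noise, the tightest deterministic bounds were characterized in [2], [3], and in the multi-output case by Lahr, Scampicchio, Köhler and Zeilinger [1]. These works do not provide rates. Existing rates for set-membership estimation concern parametric models [6]–[8] or Lipschitz interpolation [9], and leave open how much a deterministic kernel bound loses in closed loop.

In this work, we bound the accumulated width of the optimal deterministic bound, and we prove matching lower bounds for all confidence intervals and all optimization algorithms (Section III). Upper and lower bounds agree up to constant factors. The main tool is a bound on how often a convex set of polynomials can be narrowed by a fixed factor at a single point. We then compare with earlier results (Section IV) and derive guarantees for adaptive control and safe exploration (Section V).

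*Notation:* The Euclidean norm is $\|\cdot\|$. For a polynomial $p$, $\|p\|_1$ is the sum of the absolute values of its coefficients. The width of a compact set $U$ in direction $h$ is $\operatorname{wd}_h(U)\doteq\max_{u,u'\in U}h^\top(u-u')$. The positive constants $c,C$ may change from line to line. They never depend on the horizon $T$, the accuracy $\varepsilon$, or the inputs. We write $\asymp$ for equality up to such constants.

## II. Problem setting

An unknown function $f^{\rm tr}:\mathcal X\to\mathbb R^{n_f}$ on $\mathcal X\doteq[0,1]^d$ is measured sequentially,
$$y_t=f^{\rm tr}(x_t)+w_t,\qquad t=1,2,\dots$$

**Assumption 1.** The noise satisfies $w_t\in W_t$ for a known compact convex set $W_t$. The pair $(x_t,W_t)$ may depend arbitrarily on the past.

**Assumption 2.** The function $f^{\rm tr}$ lies in the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, and $\|f^{\rm tr}\|_{\mathcal H_k}\le\Gamma_f$ for a known $\Gamma_f>0$. The kernel is $k=k_0B$, where $0\preceq B\preceq I$ and $k_0$ is one of the following:

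1. the Matérn kernel of smoothness $\nu>0$, with $k_0(x,x)=1$;
2. the squared-exponential (SE) kernel $\exp(-\|x-x'\|^2/(2\ell^2))$.

The product form of $k$ is only used through the inequality $\|h^\top f\|_{\mathcal H_{k_0}}\le\|h\|\,\|f\|_{\mathcal H_k}$.

The functions consistent with the first $t$ measurements form the set
$$\mathcal F_t\doteq\{f:\ \|f\|_{\mathcal H_k}\le\Gamma_f,\ \ y_i-f(x_i)\in W_i\ \ \forall i\le t\}.$$
The optimal bound available at time $t$ is $\overline f_{h,t}(x)\doteq\max_{f\in\mathcal F_{t-1}}h^\top f(x)$. If the $W_t$ are intersections of centered ellipsoids and the true function and noise satisfy their constraints strictly, [1, Theorem 1] expresses it through a Gaussian process posterior:
$$\overline f_{h,t}(x)=\inf_\sigma\ h^\top\mu_\sigma(x)+\beta_\sigma\sqrt{h^\top\Sigma_\sigma(x)h}.\tag{1}$$

Since $\mathcal F_{t-1}$ is convex and weakly compact, the uncertainty set $U_t\doteq\{f(x_t):f\in\mathcal F_{t-1}\}$ is convex and compact. We study its diameter, the *width*
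$$\omega_t\doteq\operatorname{diam}U_t=\max_{\|h\|=1}\big(\overline f_{h,t}(x_t)+\overline f_{-h,t}(x_t)\big)\le2\Gamma_f .$$

Assumptions 1 and 2 do not force $\omega_t\to0$. For example, let $k=k_0$, $f^{\rm tr}=0$, $w_t=0$ and $W_t=[-\Gamma_w,\Gamma_w]$ with $\Gamma_w\le\Gamma_f$. The functions $\pm\Gamma_wk_0(\cdot,x_t)$ are then consistent with all data, so $\omega_t\ge\operatorname{diam}W_t$. Some of our statements therefore use a boundary condition of the type common in set-membership estimation [6]–[9]. Let $\mathcal G_t$ be the $\sigma$-algebra of all events up to and including the choice of $(x_t,W_t)$.

**Assumption 3.** There are $\kappa\in(0,1]$ and a non-decreasing $\pi:(0,\infty)\to[0,1]$ such that, almost surely, for all $t$, all unit vectors $v$ and all $s>0$,
$$\mathbb P\Big(\exists\,\hat n:\ \|\hat n\|=1,\ \hat n^\top v\ge\kappa,\ \hat n^\top w_t\ge\max_{w\in W_t}\hat n^\top w-s\ \Big|\ \mathcal G_t\Big)\ge\pi(s).$$
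The noise has *exponent* $\alpha$ if $\pi(s)\ge c\min\{s,1\}^\alpha$.

For scalar outputs, this says that $w_t$ falls within $s$ of each endpoint of $W_t$ with conditional probability at least $\pi(s)$. The noise may be biased and correlated. Special cases include:

1. uniform or truncated Gaussian noise on a fixed ellipsoid, possibly rotated according to $x_t$, with $\alpha=1$;
2. the density $\varrho_\alpha(w)\propto(1-w^2)^{\alpha-1}$ on $W_t=[-1,1]$, with exponent $\alpha$;
3. noise-free data, $W_t=\{0\}$, with $\alpha=0$.

Neither the computation nor the validity of the bound uses Assumption 3.

## III. Main result

For $0<\varepsilon\le2\Gamma_f$, let $L\doteq3+\log(2\Gamma_f/\varepsilon)$ and
$$\gamma(\varepsilon)\doteq\begin{cases}(2\Gamma_f/\varepsilon)^{d/\nu}&\text{(Matérn)},\\ L^{d+1}/(\log L)^d&\text{(SE)}.\end{cases}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $0<\varepsilon\le2\Gamma_f$.*

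*i) For every $\eta>0$ and every input and noise sequence,*
$$\#\big\{t\ge1:\ \omega_t>\max\{\varepsilon,(1+\eta)\operatorname{diam}W_t\}\big\}\le C_\eta\,\gamma(\varepsilon).$$

*ii) If Assumption 3 holds, then*
$$\mathbb E\sum_{t:\ \omega_t>\varepsilon}\pi(\kappa\omega_t/4)\le C_\kappa\,\gamma(\varepsilon).$$
*With probability at least $1-\delta$, the sum is at most $2C_\kappa\gamma(\varepsilon)+2\log(1/\delta)$.*

*iii) For given $\varepsilon,\eta,\kappa$, there is an online rule that stores at most $C_{\eta,\kappa}\gamma(\varepsilon)$ measurements in total, such that i) and ii) hold with constant $C_{\eta,\kappa}$ for the bound computed from the stored measurements.*

*The constants depend only on their subscripts, $d$, $n_f$ and $k_0$.*

The proof, given in Appendix B, counts the steps at which a measurement reduces the width at $x_t$ by a fixed factor. At most $C\gamma(\varepsilon)$ such steps have $\omega_t>\varepsilon$, however close the factor is to one.

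By the example in Section II, the factor $1+\eta$ in statement i) cannot be replaced by a number below one. Statement iii) limits the number of dual parameters in (1) independently of the length of the trajectory. Statement ii) gives the following rates.

**Corollary 1.** *Let Assumptions 1–3 hold with exponent $\alpha>0$. For every input policy and all $T\ge16$,*
$$\mathbb E\sum_{t\le T}\omega_t^p\le C\,T^{1-\frac{p\nu}{\alpha\nu+d}}\qquad\text{(Matérn, }0<p<\alpha+d/\nu),\tag{2}$$
$$\mathbb E\sum_{t\le T}\omega_t^\alpha\le C\,\frac{(\log T)^{d+1}}{(\log\log T)^d}\qquad\text{(SE)}.\tag{3}$$
*Moreover, $\mathbb E\sum_{t=1}^\infty\omega_t^p<\infty$ if $p>\alpha+d/\nu$ (Matérn) or $p>\alpha$ (SE).*

*Proof.* Since $\omega_t\le2\Gamma_f$, we have $\pi(\kappa\omega_t/4)\ge c\,\omega_t^\alpha$. Statement ii) with $\varepsilon=2\Gamma_fT^{-1/\alpha}$ gives (3). It also gives
$$\mathbb E\,\#\{t\le T:\omega_t>\varepsilon\}\le\min\{T,\ C\varepsilon^{-\alpha}\gamma(\varepsilon)\}.$$
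Integrating against $p\varepsilon^{p-1}\mathrm d\varepsilon$ over $(0,2\Gamma_f]$ proves the other claims. ∎

For $\alpha<2$, these rates cannot be improved, even by a method that knows the noise distribution and may fail with constant probability at each step. In the next two theorems, $n_f=1$, $k=k_0$, $W_t=[-1,1]$, and the noise is i.i.d. with density $\varrho_\alpha$.

**Theorem 2.** *Let $0<\alpha<2$. For every sufficiently large $T$, there is a deterministic input sequence with the following property. Let $I_t$ be possibly randomized intervals, computed from $y_1,\dots,y_{t-1}$, such that $\mathbb P(f^{\rm tr}(x_t)\in I_t)\ge3/4$ whenever $\|f^{\rm tr}\|_{\mathcal H_k}\le\Gamma_f$. Then, for $f^{\rm tr}=0$, the reverse inequalities of (2) and (3) hold, with the length $|I_t|$ in place of $\omega_t$ and $c$ in place of $C$.*

Optimality carries over to Bayesian optimization, where the learner chooses the inputs. Define the regret $R_T\doteq\sum_{t\le T}(\max_{\mathcal X}f^{\rm tr}-f^{\rm tr}(x_t))$ and the minimax regret
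$$R_T^\star\doteq\inf_{\text{algorithms}}\ \sup_{\|f^{\rm tr}\|_{\mathcal H_k}\le\Gamma_f}\mathbb E R_T .$$

**Theorem 3.** *For sufficiently large $T$,*
$$R_T^\star\asymp\begin{cases}T^{1-\frac{\nu}{\alpha\nu+d}}&\text{(Matérn, }0<\alpha<2,\ \alpha+d/\nu>1),\\[4pt] \dfrac{(\log T)^{d+1}}{(\log\log T)^d}&\text{(SE, }\alpha=1).\end{cases}$$
*Both rates are attained by the rule $x_t\in\arg\max_x\overline f_{1,t}(x)$, which uses neither $T$ nor $\alpha$. Its regret bounds hold for all noise with exponent $\alpha$.*

Theorems 2 and 3 are proved in Appendices C and D.

*Illustrative example:* Let the noise be uniform on $[-1,1]$. If a single input is measured repeatedly, then $\omega_t$ is at most $2$ minus the range of $w_1,\dots,w_{t-1}$, so $\mathbb E\omega_t\le4/t$ for $t\ge2$. For the SE kernel, (3) shows that the average width remains of order $1/T$, up to logarithms, however the input moves. For the Matérn-$5/2$ kernel with $d=1$, the regret is of order $T^{2/7}$, whereas Gaussian noise forces $T^{7/12}$ [10].

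## IV. Discussion

*1) Set-membership estimation:* Parametric convergence rates usually require persistence of excitation [6], [7]. The closest result to ours is by Xu and Li [8], who remove this requirement for linear bandits with $r$ parameters and $\alpha=1$, obtaining regret $O(r^3\log(rT))$. Our proof of statement ii) shares their scheme of counting random cuts and applying a martingale inequality. They count cuts by the volume of an enclosing ellipsoid. The optimal kernel rates need a count that is linear in the effective number of parameters, which Lemmas 1 and 2 provide. Huang, Roberts and Calliess [9] study Lipschitz interpolation under a similar boundary condition. That method does not exploit higher smoothness.

*2) Irregular noise in statistics:* The threshold $\alpha=2$ is classical [12]. The exponent $\nu/(\alpha\nu+1)$ is known for univariate regression with one-sided errors on non-adaptive designs [13], and our Matérn lower bounds use the standard bump construction, cf. [10]. What is new is that the deterministic bound attains these rates along every closed-loop input sequence, without logarithmic loss, and that the SE rates are determined exactly.

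*3) Probabilistic bounds:* The bounds in [4], [5] give an accumulated width of order $\gamma_T\sqrt T$ up to logarithms, where $\gamma_T$ is the maximum information gain. For the SE kernel, $\gamma_T\asymp(\log T)^{d+1}/(\log\log T)^d$ [11]. Theorem 3 thus says that the minimax regret under uniform noise has the order of $\gamma_T$ itself. Under Gaussian noise it is at least of order $\sqrt T$ [10], and without noise it is bounded [14].

The faster rates require a tight noise set. If a scalar noise bound is overestimated by $\Delta$, then $\pi(s)$ becomes $\pi(s-\Delta)$ for $s>\Delta$, and statement ii) controls only widths above a multiple of $\Delta$. We make no optimality claim for $\alpha\ge2$, and the dependence of the constants on $d$ and $n_f$ is not optimized.

*4) Adversarial errors:* For misspecified kernel bandits, the analysis in [15] amplifies a bounded error by $\sqrt{\gamma_T}$. For Matérn kernels, [16] reduces this factor to logarithmic terms by splitting the domain. Both works also allow sub-Gaussian noise. For purely bounded noise, statement i) gives the factor $1+\eta$ for both kernel families. This cannot follow from the effective dimension alone, because general linear models need exponentially many samples to reach a constant factor [17].

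## V. Application examples

*1) Adaptive tracking:* Consider the system $x_{t+1}=f^{\rm tr}(x_t)+u_t+w_t$ on $\mathbb R^d$, with $W_t=W$ and a bounded reference $r_t$. Use the measurements $y_t=x_{t+1}-u_t$ and the control $u_t=r_{t+1}-\hat f_t$, for any $\hat f_t\in U_t$. The excess tracking error $e_t\doteq x_{t+1}-r_{t+1}-w_t$ satisfies $\|e_t\|\le\omega_t\le2\Gamma_f$. The state therefore stays in a fixed cube, and Theorem 1 applies after rescaling.

If $\operatorname{diam}W>0$, then for every disturbance sequence, $\|e_t\|\le(1+\eta)\operatorname{diam}W$ at all but a uniformly bounded number of steps. If the noise has exponent $1$, then
$$\mathbb E\sum_{t=1}^\infty\|e_t\|^2<\infty$$
for the SE kernel and for Matérn kernels with $\nu>d$. Under Gaussian noise, the corresponding cost grows logarithmically already for linear systems [18].

*2) Safe exploration:* Consider any scheme that measures only at inputs certified as safe by the optimal bound, and only where the width exceeds $\varepsilon$. Its certificates hold for every admissible noise sequence. Under Assumption 3, it terminates after at most $C_\kappa\gamma(\varepsilon)/\pi(\kappa\varepsilon/4)$ measurements in expectation.

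## VI. Conclusions

We have determined how fast optimal deterministic bounds shrink in closed loop for Matérn and squared-exponential kernels. When the noise has enough mass near the boundary of its known support, validity for all bounded noise sequences costs only a constant factor in the worst-case accumulated width. The same bounds give minimax-optimal Bayesian optimization without an exploration parameter.

## Appendix

### A. Auxiliary results for Theorem 1

The sequences in the next two lemmas are a sup-norm variant of those defining the eluder dimension [19]. The proof of Lemma 1 borrows the use of high powers from [20] and of high-order vanishing from [21], and combines them with a volume argument.

**Lemma 1.** *Let $\theta\in(0,1)$ and $0<\varepsilon\le A$. Let $p_1,\dots,p_M$ be real polynomials in $D$ variables, of degree at most $m_l$ in variable $l$, where $m_l\ge1$. Let $z_1,\dots,z_M\in[-1,1]^D$ and suppose that*
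$$\|p_i\|_1\le A,\qquad p_i(z_i)\ge\varepsilon,\qquad |p_j(z_i)|\le\theta\,p_i(z_i)\quad\forall j>i .$$
*Then $M\le C_{D,\theta}\,m_1\cdots m_D\,\log\frac{A}{\theta\varepsilon}$.*

*Proof.* For $1\le i\le M+1$, let
$$S_i\doteq\{p_j:j\ge i\}\cup\{\theta\varepsilon z^\beta:\ 0\le\beta_l\le m_l\ \forall l\}.$$
Fix an integer $n\ge1$ and let $K_i$ be the absolutely convex hull of all products of $n$ elements of $S_i$, with repetition. These sets lie in the space $\mathcal P$ of polynomials of degree at most $nm_l$ in variable $l$, which has dimension $N=\prod_l(nm_l+1)$.

Let $\mathcal B$ be the unit ball of $\|\cdot\|_1$ in $\mathcal P$. This norm is submultiplicative, and each monomial in $\mathcal P$ is a product of $n$ of the monomials $z^\beta$ above. Hence
$$(\theta\varepsilon)^n\mathcal B\subseteq K_{M+1}\subseteq\dots\subseteq K_1\subseteq A^n\mathcal B.\tag{4}$$

*Contraction of Taylor polynomials.* Set
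$$u\doteq\frac{1-\theta}4,\qquad b\doteq\frac12\log\frac2{1+\theta},\qquad\lambda\doteq\frac b{\log(1/u)}\in(0,1),\qquad r\doteq\lfloor\lambda n\rfloor .$$
Fix $i\le M$, and let $\mathcal T$ map a polynomial to its Taylor polynomial of total degree $r$ at $z_i$. Since $r\le n$, this is a projection of $\mathcal P$ of rank $R=\binom{r+D}{D}$.

Every $q\in S_{i+1}$ can be written as $q=ap_i+\tilde q$ with $a=q(z_i)/p_i(z_i)$. Here $|a|\le\theta$, $\tilde q(z_i)=0$, and $\tilde q/2$ lies in the absolutely convex hull of $S_i$. Expand a product of $n$ such elements. A term with $s$ factors of type $\tilde q$ lies in $\theta^{n-s}2^sK_i$, and $\mathcal T$ annihilates it if $s>r$. Moreover,
$$\sum_{s\le r}\binom ns\theta^{n-s}2^s\le u^{-r}(\theta+2u)^n\le e^{bn}e^{-2bn}.$$
Consequently,
$$\mathcal TK_{i+1}\subseteq e^{-bn}\,\mathcal TK_i.\tag{5}$$

*Volumes.* Use product Lebesgue measure on $\mathcal P=\operatorname{range}\mathcal T\oplus\ker\mathcal T$. Every symmetric convex body $K\subset\mathcal P$, with $K^0\doteq K\cap\ker\mathcal T$, satisfies
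$$2^{-N}\le\frac{\operatorname{vol}K}{\operatorname{vol}(\mathcal TK)\operatorname{vol}K^0}\le2^N .$$
Indeed, each fiber of $K$ lies in a translate of $2K^0$, and each fiber over $\frac12\mathcal TK$ contains a translate of $\frac12K^0$. Together with (5) and $K_{i+1}\subseteq K_i$, this gives
$$\operatorname{vol}K_{i+1}/\operatorname{vol}K_i\le4^Ne^{-bnR}.$$

These ratios do not depend on the normalization of the volume. Multiplying them over $i$ and using (4) yields
$$M\,(bnR-N\log4)\le nN\log\frac A{\theta\varepsilon}.$$
Divide by $nN$ and let $n\to\infty$. The claim follows because $R/N\to\lambda^D/(D!\,m_1\cdots m_D)$. ∎

We use three standard facts to transfer Lemma 1 to the RKHS.

**(F1)** [22] Let $G(x)\doteq\exp(-\|x\|^2/(2\ell^2))$. The RKHS of the SE kernel consists of the functions $g=G\sum_\beta a_\beta x^\beta$ for which $\|g\|^2_{\mathcal H_{k_0}}=\sum_\beta a_\beta^2\,\beta!\,\ell^{2|\beta|}$ is finite.

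**(F2)** [23, Ch. 10] The RKHS of the Matérn kernel is the restriction of $H^{\nu+d/2}(\mathbb R^d)$ to $\mathcal X$, with equivalent norm.

**(F3)** [24] Let $E$ be a measurable subset of a cube $Q\subset\mathbb R^d$ with $\operatorname{vol}E\ge\delta\operatorname{vol}Q$. Every polynomial $p$ of total degree at most $r$ satisfies $\sup_Q|p|\le(4d/\delta)^r\sup_E|p|$.

**Lemma 2.** *Let $k$ be as in Assumption 2, $\theta\in(0,1)$ and $0<\varepsilon\le2\Gamma_f$. For $1\le i\le M$, let $\|g_i\|_{\mathcal H_k}\le2\Gamma_f$, $x_i\in\mathcal X$ and $\|h_i\|=1$. Suppose that $\omega_i\doteq h_i^\top g_i(x_i)>\varepsilon$ and*
$$|h_i^\top g_j(x_i)|\le\theta\omega_i,\qquad\|g_j(x_i)\|\le\omega_i\qquad\forall j>i.\tag{6}$$
*Then $M\le C_\theta\gamma(\varepsilon)$, where $C_\theta$ depends only on $\theta$, $d$, $n_f$ and $k_0$.*

*Proof.* By scaling, let $2\Gamma_f=1$. The hypotheses are inherited by subsequences.

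Put $\tau\doteq(1-\theta)/4$. Suppose that vector-valued polynomials $p_i$ approximate the $g_i$ within $\tau\varepsilon$ at all points of a subsequence. Consider the scalar polynomials $(x,h)\mapsto h^\top p_i(x)$ at the points $(x_i,h_i)$. They satisfy the last two conditions of Lemma 1, with $\varepsilon/2$ in place of $\varepsilon$ and $(\theta+\tau)/(1-\tau)<1$ in place of $\theta$. They have degree at most one in each component of $h$.

*1) SE kernel.* Replacing $g_i$ by $g_i/G$ and $\omega_i$ by $\omega_i/G(x_i)>\varepsilon$ preserves (6). By (F1) and the Cauchy–Schwarz inequality, the coefficients of each component of $g_i/G$ satisfy
$$\sum_{|\beta|\ge m}|a_\beta|\le\Big(\sum_{s\ge m}\frac{(d/\ell^2)^s}{s!}\Big)^{1/2}\qquad\forall m\ge0 .$$
Truncation at a suitable degree $m\le CL/\log L$ therefore gives error at most $\tau\varepsilon$ and coefficient norm at most $C$. Lemma 1 yields $M\le Cm^dL\le C\gamma(\varepsilon)$.

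*2) Matérn kernel.* It suffices to treat the case $\omega_i\in(\varepsilon,2\varepsilon]$ for all $i$. The general case follows by summing the resulting geometric series over the levels $\varepsilon,2\varepsilon,4\varepsilon,\dots$ below one.

Let $r\doteq\lfloor\nu\rfloor+1$. On any cube of side $s\le1$, each $g_i$ is within $C_0s^\nu$ of a polynomial of total degree at most $r$, where $C_0\ge1$. To see this, extend its components using (F2) and split their Fourier transforms at frequency $1/s$. By Cauchy–Schwarz, the high-frequency part is bounded by $Cs^\nu$, and the derivatives of order $r$ of the low-frequency part are bounded by $Cs^{\nu-r}$. Taylor's theorem gives the approximation.

Let $J$ be the least integer with $C_02^{-J\nu}\le\tau\varepsilon$. Partition $\mathcal X$ into $2^{Jd}\le C\varepsilon^{-d/\nu}$ dyadic *cells* of side $2^{-J}$.

*Step 1: one cell.* Suppose that $\sup_q\|g_i\|\le A\varepsilon$, with $A\ge2$, for every $i$ such that $x_i$ lies in the cell $q$. Rescale $q$ to the unit cube. Since all norms on polynomials of degree at most $r$ are equivalent, Lemma 1 bounds the number $M(q)$ of these indices by
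$$M(q)\le C\log A.\tag{7}$$

*Step 2: many visited cells.* Let $Q$ be a dyadic cube consisting of $2^{jd}$ cells, $0\le j\le J$. Let $\delta_j\doteq C_12^{-j/r}$, with $C_1$ chosen below. We claim that if at least $\delta_j2^{jd}$ cells of $Q$ contain a point $x_l$ with $l<i$, then
$$\sup_Q\|g_i\|\le C2^{j(\nu+1)}\varepsilon.\tag{8}$$

Let $p$ approximate a component of $g_i$ on $Q$ within $2^{j\nu}\varepsilon$, and let $a\doteq\sup_Q|p|$. By (6), $|p(x_l)|\le3\cdot2^{j\nu}\varepsilon$ for all $x_l\in Q$ with $l<i$. By equivalence of norms, $p$ varies by at most $C_22^{-j}a$ on each cell, where $C_2\ge1$ depends only on $d$ and $r$. Applying (F3) to the union of the visited cells gives
$$a\le(4d/C_1)^r\,2^j\big(3\cdot2^{j\nu}\varepsilon+C_22^{-j}a\big).$$
Choose $C_1$ such that $(4d/C_1)^rC_2\le1/2$. Then $a\le6\cdot2^{j(\nu+1)}\varepsilon$, which proves (8).

*Step 3: summation.* Order the visited cells of $Q$ by their first visit. By (7) and (8), all but the first $\lceil\delta_j2^{jd}\rceil$ of them satisfy $M(q)\le C_3(j+1)$. Summing over all such cubes $Q$,
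$$\#\{q:M(q)>C_3(j+1)\}\le2^{Jd}(\delta_j+2^{-jd}).$$
Since $\|g_i(x)\|\le1\le2^{J\nu}\varepsilon$ everywhere, (7) also gives $M(q)\le C_3(J+1)$ for every cell, after increasing $C_3$. Hence
$$M\le C_32^{Jd}\Big(1+\sum_{j=0}^J(\delta_j+2^{-jd})\Big)\le C\varepsilon^{-d/\nu}.\qquad∎$$

### B. Proof of Theorem 1

Let $U_t^+\doteq U_t\cap(y_t-W_t)$. Call step $t$ *$\theta$-contracting* if $\omega_t>\varepsilon$ and some unit vector $h_t$ satisfies
$$\operatorname{wd}_{h_t}(U_t)=\omega_t,\qquad\operatorname{wd}_{h_t}(U_t^+)\le\theta\omega_t .$$
For each such step, choose a difference $g_t$ of two elements of $\mathcal F_{t-1}$ with $h_t^\top g_t(x_t)=\omega_t$. For any later contracting step $t'$, the vector $g_{t'}(x_t)$ is a difference of two points of $U_t^+$. Thus (6) holds, and Lemma 2 shows that on every trajectory
$$\#\{\theta\text{-contracting steps}\}\le C_\theta\gamma(\varepsilon).\tag{9}$$

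*1) Proof of statement i):* Since $\operatorname{diam}U_t^+\le\operatorname{diam}W_t$, every step counted in i) is $(1+\eta)^{-1}$-contracting. Apply (9). ∎

*2) Proof of statement ii):* Condition on $\mathcal G_t$ and suppose that $\omega_t>\varepsilon$. Write $z\doteq f^{\rm tr}(x_t)$. Choose $a,b\in U_t$ with $\|a-b\|=\omega_t$, labeled such that $\|z-a\|\ge\omega_t/2$. Let $h\doteq(a-b)/\omega_t$. Since $\omega_t$ is the diameter of $U_t$, we have $0\le h^\top(u-b)\le\omega_t$ for all $u\in U_t$.

Apply Assumption 3 with $v=(z-a)/\|z-a\|$ and $s=\kappa\omega_t/4$. With conditional probability at least $\pi(s)$, a vector $\hat n$ as in that assumption exists. Every $u\in U_t^+$ satisfies $w_t+z-u\in W_t$, so on this event
$$\hat n^\top(z-u)\le s,\qquad\text{whereas}\qquad\hat n^\top(z-a)\ge2s .$$
Therefore
$$s^2\le\|u-a\|^2=\|u-b\|^2+\omega_t^2-2\omega_th^\top(u-b)\le2\omega_t^2-2\omega_th^\top(u-b).$$
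This gives $h^\top(u-b)\le\theta\omega_t$ with $\theta\doteq1-\kappa^2/32$, so the step is $\theta$-contracting.

Let $Z_t$ be the indicator of a $\theta$-contracting step. Let $p_t\doteq\pi(\kappa\omega_t/4)$ if $\omega_t>\varepsilon$, and $p_t\doteq0$ otherwise. We have shown that $\mathbb E[Z_t\mid\mathcal G_t]\ge p_t$, and (9) gives the bound in expectation.

Furthermore, $\mathbb E[e^{-Z_t}\mid\mathcal G_t]\le e^{-p_t/2}$, so $\exp\sum_{t\le T}(p_t/2-Z_t)$ is a supermartingale. By Ville's inequality, it stays below $1/\delta$ for all $T$ with probability at least $1-\delta$. Combining this with (9) proves the second bound. ∎

*3) Proof of statement iii):* Let $\theta\doteq\max\{(1+\eta)^{-1},1-\kappa^2/32\}$. Define $\mathcal F_t$ by the stored measurements, and store measurement $t$ exactly when step $t$ is $\theta$-contracting. The proof of (9) only requires that the sets $\mathcal F_t$ are nested and incorporate these measurements. Hence (9) bounds the number of stored measurements, and the proofs of i) and ii) apply unchanged. ∎

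### C. Proof of Theorem 2

**Lemma 3.** *Let $0<\alpha<2$. Run one algorithm in two environments, $y_t=w_t$ and $y_t=v_t+w_t$, with i.i.d. noise of density $\varrho_\alpha$. Suppose that $v_t$ is determined by the history and $x_t$, that $|v_t|\le\varepsilon$, and that at most $n\ge1$ of the $v_t$ are nonzero along any history. There is $c_0\in(0,1]$, depending only on $\alpha$, such that $n\varepsilon^\alpha\le c_0$ implies that the two laws of the history have total variation distance at most $1/4$.*

*Proof.* For small $|v|$,
$$\int\Big(\sqrt{\varrho_\alpha(w)}-\sqrt{\varrho_\alpha(w-v)}\Big)^2\mathrm dw\le C|v|^\alpha+Cv^2\int_{|v|}^1s^{\alpha-3}\mathrm ds\le C|v|^\alpha .$$
The first term covers the points within $2|v|$ of $\pm1$, and the second follows from the mean value theorem. Each shifted measurement thus has Hellinger affinity at least $1-C\varepsilon^\alpha$, and all others have affinity one. By backward induction over time, the affinity $\mathcal A$ of the histories is at least $(1-C\varepsilon^\alpha)^n$. The total variation distance is at most $\sqrt{1-\mathcal A^2}$. ∎

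For $m\ge2$, partition $\mathcal X$ into $M\doteq m^d$ cubes $\mathcal X_j$ of side $1/m$ with centers $z_j$. Let the inputs cycle through the centers.

Suppose that $x_t=z_j$ and that this is at most the $n$-th visit to $z_j$. Suppose also that some function of norm at most $\Gamma_f$ equals $\varepsilon$ at $z_j$ and vanishes at the other centers, where $n\varepsilon^\alpha\le c_0$. Write $\mathbb P_0$ for the law under $f^{\rm tr}=0$. Coverage and Lemma 3 give $\mathbb P_0(0\in I_t)\ge3/4$ and $\mathbb P_0(\varepsilon\in I_t)\ge1/2$. Hence
$$\mathbb P_0(|I_t|\ge\varepsilon)\ge1/4.\tag{10}$$

*1) Matérn kernel:* Let $\psi$ be smooth and supported in $(-\frac12,\frac12)^d$, with $0\le\psi\le\psi(0)=1$. Set
$$m\doteq\lceil T^{1/(\alpha\nu+d)}\rceil,\quad n\doteq\lceil4T/M\rceil,\quad\varepsilon\doteq c_1m^{-\nu},\quad f_j\doteq\varepsilon\,\psi(m(\cdot-z_j)).\tag{11}$$
By (F2), $\|f_j\|_{\mathcal H_k}\le Cc_1$. Also $n\varepsilon^\alpha\le5c_1^\alpha$. For small $c_1$, (10) therefore holds at every step, and $\mathbb E\sum_t|I_t|^p\ge T\varepsilon^p/4$, as claimed.

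*2) SE kernel:* Let $q(u)\doteq\prod_{a=1}^m\big(u-\frac{a-1/2}m\big)$, and let $\phi_j$ be the tensor-product Lagrange polynomials with $\phi_j(z_i)=\delta_{ij}$. For use in Appendix D, define also, for $\vartheta\in[-1,1]^M$,
$$P_\vartheta(x)\doteq\Big(q(x^{(1)})-\sum_j\vartheta_j\phi_j(x)\Big)^2+\sum_{a=2}^dq(x^{(a)})^2,$$
where $x^{(a)}$ is the $a$-th coordinate of $x$.

All these polynomials have degree at most $2m$ in each variable and coefficient norm at most $m^{Cm}$. On $[0,1]$, $|q(u)|$ is at least $(2m)^{-m}$ times the distance from $u$ to the nearest root. Using (F1), we can therefore fix $C_4$ such that $\Lambda\doteq m^{C_4m}$ satisfies
$$\sum_j|\phi_j(x)|\le\Lambda,\qquad\sum_j\|\nabla\phi_j(x)\|\le\Lambda\qquad(x\in\mathcal X),\tag{12}$$
$$\|x-z_i\|\le\Lambda\Big(\sum_{a=1}^dq(x^{(a)})^2\Big)^{1/2}\qquad(x\in\mathcal X_i),\tag{13}$$
$$\|GP_\vartheta\|_{\mathcal H_k},\ \|G\phi_j^2\|_{\mathcal H_k},\ \|G\phi_j/G(z_j)\|_{\mathcal H_k}\le\tfrac14\Lambda\min\{\Gamma_f,1\}.\tag{14}$$
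Choose the largest $m$ with $\Lambda\le T^{1/100}$. Then
$$M\asymp\Big(\frac{\log T}{\log\log T}\Big)^d,\qquad\log\Lambda\asymp\log T,\qquad M\log T=o(\Lambda^{1/2}).\tag{15}$$

At the $n$-th visit to $z_j$, with $n\ge\Lambda^2$, take $\varepsilon=(c_0/n)^{1/\alpha}\le1/\Lambda$. The function $\varepsilon G\phi_j/G(z_j)$ has norm at most $\Gamma_f$ by (14). Thus (10) gives
$$\mathbb E\sum_{t\le T}|I_t|^\alpha\ge M\sum_{\Lambda^2\le n\le T/M}\frac{c_0}{4n}\ge cM\log T.\qquad∎$$

### D. Proof of Theorem 3

*1) Upper bounds:* The function $\overline f_{1,t}$ is continuous because the RKHS ball is equicontinuous. Any maximizer $x_t$ satisfies
$$\max_{\mathcal X}f^{\rm tr}-f^{\rm tr}(x_t)\le\overline f_{1,t}(x_t)-f^{\rm tr}(x_t)\le\omega_t .$$
Apply (2) with $p=1$, or (3) with $\alpha=1$. ∎

For the lower bounds, fix an algorithm and let $N_j$ be the number of its $T$ inputs that lie in $\mathcal X_j$.

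*2) Lower bound, Matérn kernel:* Use (11). Some $j$ satisfies $\mathbb E_0N_j\le T/M$, so $\mathbb P_0(N_j\le n)\ge3/4$. Consider the environment that follows $f_j$ for the first $n$ visits to $\mathcal X_j$ and returns pure noise otherwise. The event $\{N_j\le n\}$ has the same probability there as under $f_j$. By Lemma 3, this probability is at least $1/2$. For large $T$ we have $n\le T/2$, so $\mathbb ER_T\ge T\varepsilon/4$ under $f_j$. ∎

*3) Lower bound, SE kernel:* We construct functions with $M$ peaks of equal height at unknown positions. An algorithm with small regret must locate all peaks accurately, which requires information of order $M\log T$. Under uniform noise, the information it gains is at most a constant times its regret.

Use $m$ and $\Lambda$ from (12)–(15), let $T$ be large, and write $g_0\doteq\min_{\mathcal X}G$. For $\vartheta\in\Theta\doteq[-\Lambda^{-5},\Lambda^{-5}]^M$, define
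$$f_\vartheta\doteq-GP_\vartheta/\Lambda,\qquad f_{\vartheta,j}\doteq f_\vartheta+\varepsilon G\phi_j^2,\qquad\varepsilon\doteq\Lambda/T .$$
By (14), all these functions have norm at most $\Gamma_f$, and $|f_\vartheta|\le1/4$. By (15), we may assume that the algorithm has expected regret at most $\Lambda^{1/2}$ on each of them, since otherwise the claim holds.

By (12), $|\sum_j\vartheta_j\phi_j|\le\Lambda^{-4}$. Combining this with (12) and (13) gives
$$\sum_j|\phi_j(x)-\delta_{ij}|\le\Lambda^2\sqrt{P_\vartheta(x)}+\Lambda^{-2}\qquad(x\in\mathcal X_i).\tag{16}$$
At the two points $z_j\pm(1/(4m),0,\dots,0)$, the values $q(x^{(1)})$ have opposite signs. By (13), their magnitude is at least $1/(4m\Lambda)>\Lambda^{-4}$. Hence $P_\vartheta$ has a zero between these points, in every $\mathcal X_j$. In particular, $\max f_\vartheta=0$.

*Step 1: every cube is visited often.* By (16), $\max f_{\vartheta,j}\ge\varepsilon g_0(1-\Lambda^{-2})^2$, and
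$$\varepsilon G(x)\phi_j(x)^2\le2\varepsilon\Lambda^5|f_\vartheta(x)|+2\varepsilon\Lambda^{-4}\qquad(x\notin\mathcal X_j).\tag{17}$$
Since $2\varepsilon\Lambda^5\le1$, it follows that $f_{\vartheta,j}\le2\varepsilon\Lambda^{-4}$ outside $\mathcal X_j$. Under $f_{\vartheta,j}$, the event $E_j\doteq\{N_j\le\sqrt T\}$ therefore implies $R_T\ge g_0\Lambda/4$. By Markov's inequality, it has probability at most $C\Lambda^{-1/2}$.

Couple the runs under $f_\vartheta$ and $f_{\vartheta,j}$, using the same internal randomness. As long as the histories agree, the next uniformly distributed measurements can be made equal except with probability at most $\varepsilon G(x_t)\phi_j(x_t)^2$. By (12) and (17), the probability that the runs separate before the number of visits to $\mathcal X_j$ exceeds $\sqrt T$ is at most
$$\sqrt T\,\varepsilon\Lambda^2+2\varepsilon\Lambda^5\Lambda^{1/2}+2T\varepsilon\Lambda^{-4}\le C\Lambda^{-3}.$$
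Thus $E_j$ has probability at most $C\Lambda^{-1/2}$ under $f_\vartheta$ as well. By a union bound and (15), the event $E\doteq\{N_j>\sqrt T\ \forall j\}$ has probability $1-o(1)$ under $f_\vartheta$, uniformly in $\vartheta$.

*Step 2: the inputs reveal $\vartheta$.* Draw $\vartheta$ uniformly from $\Theta$ and run the algorithm on $f_\vartheta$. Pick $\hat x_j$ uniformly among the visits to $\mathcal X_j$, with $\hat x_j=z_j$ if there are none. Then
$$\mathbb E\Big[\mathbf 1_E\sum_jP_\vartheta(\hat x_j)\Big]\le\frac{\Lambda\,\mathbb ER_T}{g_0\sqrt T}\le\Lambda^{-48}.$$
Hence the event $E'\doteq\{P_\vartheta(\hat x_j)\le\Lambda^{-14}\ \forall j\}$ has probability at least $1/2$.

Fix $\hat x=(\hat x_j)_j$, and suppose that $E'$ holds for two parameters $\vartheta,\vartheta'\in\Theta$. By (16), the matrix $\Psi\doteq[\phi_i(\hat x_j)]_{j,i}$ satisfies $\|\Psi-I\|_{\infty\to\infty}\le1/2$. By the definition of $P_\vartheta$, $\|\Psi(\vartheta-\vartheta')\|_\infty\le2\Lambda^{-7}$. Therefore $\|\vartheta-\vartheta'\|_\infty\le4\Lambda^{-7}$.

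It follows that $E'$ has probability at most $(2\Lambda^{-2})^M\le\Lambda^{-M}$ under the product of the marginal laws of $\vartheta$ and $\hat x$. The data-processing inequality, applied to $\mathbf 1_{E'}$, bounds the mutual information from below:
$$I(\vartheta;\hat x)\ge\tfrac12M\log\Lambda-\log2.\tag{18}$$

*Step 3: information costs regret.* Write $f_\vartheta(x_t)=-\lambda_t^2-b_t$, where
$$\lambda_t\doteq\sqrt{G(x_t)/\Lambda}\,\Big(q(x_t^{(1)})-\sum_j\vartheta_j\phi_j(x_t)\Big)$$
is affine in $\vartheta$, and $b_t\ge0$ depends only on $x_t$. Draw independent variables $S_t$, uniform on $[0,2]$, and set
$$\xi_t\doteq\operatorname{sign}(\lambda_t)\,\mathbf 1\{\lambda_t^2\ge S_t\},\qquad y_t\doteq1-S_t-2|\xi_t|-b_t .$$
Since $\lambda_t^2\le2$, the variable $y_t-f_\vartheta(x_t)$ is conditionally uniform on $[-1,1]$. This construction therefore realizes the measurement model.

Let $\mathcal D_t$ consist of $(S_i,\xi_i)_{i<t}$ and all auxiliary randomness, including that used to select $\hat x$. Then $\mathcal D_t$ determines $x_t$. Each pair $(S_i,\xi_i)$ confines the affine function $\lambda_i$ to an interval. Given $\mathcal D_t$, the parameter $\vartheta$ is thus uniform on a convex set, and $\lambda_t$ has a log-concave law.

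Let $\sigma_t^2\doteq\mathbb E[\lambda_t^2\mid\mathcal D_t]$. If $\sigma_t>0$, Borell's lemma [25] states that $\mathbb P(|\lambda_t|\ge u\sigma_t\mid\mathcal D_t)\le Ce^{-cu}$ for all $u>0$, with absolute constants. A variable in $\{-1,0,1\}$ that is nonzero with probability $p$ has entropy at most $C\sqrt p$. For each value of $\mathcal D_t$, the conditional entropy of $\xi_t$ given $S_t$ is therefore at most
$$C\int_0^\infty e^{-c\sqrt s/\sigma_t}\,\mathrm ds\le C\sigma_t^2 .$$
If $\sigma_t=0$, this entropy is zero.

Since $S_t$ is independent of $(\vartheta,\mathcal D_t)$, the chain rule gives
$$I(\vartheta;\hat x)\le I(\vartheta;\mathcal D_{T+1})\le\sum_{t\le T}H(\xi_t\mid S_t,\mathcal D_t)\le C\sum_{t\le T}\mathbb E\lambda_t^2\le C\,\mathbb ER_T .$$
Together with (15) and (18), this shows that the expected regret, averaged over $\vartheta$, is at least $cM\log T\asymp(\log T)^{d+1}/(\log\log T)^d$. The same bound then holds for some $\vartheta\in\Theta$. ∎
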